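\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\hgt}{ht}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}
\title{\LARGE\bf Exact direct optimization for input-constrained MPC:\\ a tight trade-off between branching and bit cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct algorithms for input-constrained model predictive control (MPC) execute one fixed sequence of operations, as Cholesky factorization does, but they solve the box-constrained QP only to a tolerance. This note determines what it costs to remove the tolerance. We consider programs built from rational constants, arithmetic, square roots, min, max and sign tests. They must return the exact minimizer for all real data with $n$ variables and Hessian spectrum in a fixed interval $[1,\kappa]$, $\kappa\ge3$. Cost is the number of bits written in exact arithmetic per bit of input word length. We prove that, with at most $\ell\le n$ execution paths, the least possible cost is $2^{n/\ell}$ up to a factor polynomial in $n$. Thus an exact direct algorithm ($\ell=1$) exists but costs about $2^n$, and polynomial cost is attainable if and only if $\ell=\Omega(n/\log n)$. For $\ell=1$, exponential cost already occurs for a stable scalar plant with $O(n)$-bit data. If the Shub--Smale $\tau$-conjecture holds, the same threshold governs the flop count of programs that use no square roots and only the constants $0$ and $1$.
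\end{abstract}

\section{Introduction}
An embedded model predictive controller must finish a quadratic program (QP) before the next sample arrives. This is easiest to certify when the solver does the same work on every input. For input-constrained MPC, Wu and Braatz \cite{wu} gave such a solver, a feasible interior-point method whose operation sequence depends only on the dimension $n$ and a tolerance $\epsilon$. They called it \emph{direct}, by analogy with factorization methods for linear equations.

The analogy is incomplete. Cholesky factorization follows a fixed operation sequence, has polynomial cost, and is also \emph{exact}. The algorithm of \cite{wu} stops at a tolerance, and its flop count grows with $\log(1/\epsilon)$. The standard exact QP algorithms, for their part, branch on the data. Nothing obvious forces this choice. The minimizer is a continuous, piecewise rational function of the data, and saturation can be written with min and max.

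Is there, then, an efficient algorithm that is both direct and exact? If not, how far must an efficient exact algorithm depart from a single operation sequence? This note answers both questions when cost is measured in bits, for Hessians with spectrum in a fixed interval.

\subsection{Related work}
The cost of the direct approach was reduced to $O(n^3)$ at fixed tolerance in \cite{wu3}. Exact solutions are provided by explicit MPC \cite{bemporad}, by active-set methods with offline certification \cite{cimini}, and, in polynomial time, by \cite{kozlov}. Operation counts that depend on only part of the data originate with Tardos \cite{tardos}; see \cite{vavasis} and, for separable QP, \cite{cui}. These works do not try to limit the number of execution paths.

Counting the branchings of an algorithm is the subject of topological complexity, introduced by Smale \cite{smale} and studied with continuous operations in \cite{hertling}. Its lower bounds hold however much arithmetic is allowed. They give nothing here, because our problem can be solved with no branching at all. Grigoriev \cite{grigoriev} showed that few branchings suffice for range searching when arithmetic is free. Our question concerns the two resources together. Charging for the growth of intermediate results is in the spirit of Koiran's weak model \cite{koiran}.

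Branch-free exact optimization has also been studied through ReLU networks and $(\max,+,-)$ circuits \cite{sering,loho}. For linear optimization over integral polytopes, efficient algorithms can be turned into such circuits of polynomial size \cite{vef}. Box-constrained QP behaves differently, even when multiplication, division and square roots are available. Divisibility arguments were used in \cite{averkov} to bound the depth of ReLU networks with restricted rational weights. We know of no earlier tight trade-off between branching and cost for convex optimization.

Our algorithm combines known ideas. It settles variables in order of scale, as in \cite{tardos,vavasis}, and uses smoothed active-set indicators, related to finite continuation methods \cite{madsen}. It guesses signs from a universal set \cite{kleitman} and merges candidates by a formula in the style of McShane's Lipschitz extension \cite{mcshane}.

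\subsection{Contribution}
Let $1\le\ell\le n$ and $m=\lfloor n/\ell\rfloor$, and let the Hessian have spectrum in $[1,\kappa]$, $\kappa\ge3$. In the model of Section~\ref{sec:model} we prove the following.
\begin{itemize}
\item[1)] \emph{Upper bound.} There is an exact algorithm with at most $\ell$ execution paths whose flop count and bit cost are at most $2^m\poly(n,\kappa)$ (Theorem~\ref{thm:upper}). If only flops are counted, $\lceil\log\ell\rceil$ tests per run suffice and the dependence on $\kappa$ is logarithmic (Theorem~\ref{thm:tests}).
\item[2)] \emph{Matching lower bound.} Every exact program with at most $\ell$ paths has bit cost at least $2^{m-3}$ (Theorem~\ref{thm:lower}). No oracle restriction or complexity hypothesis is used.
\item[3)] \emph{Direct programs.} An exact program with one path writes at least $2^{n-1}$ bits on an input whose entries have at most $2n+13$ bits, even if it is tailored offline to the Hessian (Theorem~\ref{thm:direct}).
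\item[4)] \emph{Flops.} Assume the $\tau$-conjecture, fix $\kappa$, and allow no square roots and only the constants $0,1$. Then $\log n-\log\log n\pm O(1)$ tests per run are necessary and sufficient for a polynomial flop count (Corollary~\ref{cor:flops}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $e$ for the all-ones vector, and $\log$ for the base-two logarithm. Products, absolute values, min and max of vectors are componentwise, and $\sat(y)=\max(-e,\min(e,y))$. For a discrete valuation $\nu$ on a field, an element $\alpha$ is a \emph{unit} if $\nu(\alpha)=0$. Throughout, $n\ge2$.

\section{Input-constrained MPC}\label{sec:model}
After the states are eliminated and the input bounds are scaled, input-constrained MPC becomes the Box-QP
\begin{equation}\label{eq:qp}
z^*=\argmin_{-e\le z\le e}\ \tfrac12z^\top Hz+h^\top z .
\end{equation}
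For an integer $\kappa\ge3$, let $\mathcal Q(n,\kappa)$ be the set of real inputs $(H,h)$ with $h\in\R^n$ and $I\preceq H\preceq\kappa I$.

A \emph{program} is a finite tree of instructions and tests. An instruction creates a new variable. This is an input entry, a rational constant, or the result of applying one of
\[
+,\quad-,\quad\times,\quad\div,\quad\sqrt{\ },\quad\min,\quad\max
\]
to earlier variables. A test branches two ways according to whether a variable is $>0$, $\ge0$ or $=0$. Each leaf names $n$ output variables.

The program is \emph{exact} if, on every input in $\mathcal Q(n,\kappa)$, it returns $z^*$ without dividing by zero or taking the root of a negative number. Its \emph{paths} are the root-to-leaf paths followed by such inputs. A \emph{direct} program has one path. Cholesky factorization is a direct program, and so is the approximate algorithm of \cite{wu} on inputs with $h\ne0$.

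The \emph{flop count} $s$ is the largest number of instructions in a run. On rational inputs all variables are algebraic numbers. The \emph{bit length} of such a number is $1+\hgt(\alpha)$, where $\hgt$ is the absolute logarithmic Weil height in base two \cite{bombieri}. For a reduced fraction, $\hgt(a/b)=\log\max(|a|,|b|)$, so this is the usual notion when no square roots occur. Let the word length $L(x)$ be the largest bit length of an entry of the input $x$. Let $B(x)$ be the sum of the bit lengths of all variables in the run on $x$. The \emph{bit cost} is
\begin{equation}
\Gamma=\sup\{B(x)/L(x):\ x\in\mathcal Q(n,\kappa)\text{ rational}\}.
\end{equation}
Gaussian elimination, for example, has polynomial bit cost, because its intermediate matrices consist of ratios of minors \cite{edmonds}.

\begin{remark}
A conditional move, a sign instruction, or a convention such as $0/0=0$ is a discontinuous decision and counts as a test. Processors can execute such decisions in constant time, so our lower bounds do not exclude timing certificates for branching algorithms. They also do not apply to algorithms with a tolerance, or to programs that are correct only on inputs of one fixed word length.
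\end{remark}

\section{An exact algorithm with few execution paths}

\subsection{Fixed-point form and sign patterns}
Put $W=I-H/\kappa$, $b=-h/\kappa$ and $F(y)=W\sat(y)+b$. Since $\|W\|\le1-1/\kappa$, the map $F$ is a contraction. Let $\zeta^*$ be its fixed point. Then $z=\sat(\zeta^*)$ satisfies $z=\sat(z-(Hz+h)/\kappa)$, so $z^*=\sat(\zeta^*)$. The residual $\res(y)=\kappa\|y-F(y)\|_1$ obeys
\begin{equation}\label{eq:res}
\|y-\zeta^*\|\le\res(y)\le2\kappa\sqrt n\,\|y-\zeta^*\|.
\end{equation}
The signs of the \emph{margins} $\mu_i=|\zeta_i^*|-1$ determine the active set.

Fix a set $\mathcal U\subseteq\{-1,1\}^n$ in which every sign pattern on every $m$ coordinates occurs. There are at most $(2n)^m$ such requirements, and a random vector meets each with probability $2^{-m}$. By a union bound we may take
\[
|\mathcal U|\le\lceil m2^m\ln(2n)\rceil .
\]
This set depends only on $n$ and $m$.

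\subsection{Algorithm description}
Define
\begin{gather*}
\Lambda=4n+5,\qquad C=2n\kappa^2,\qquad M=2C\Lambda,\\
T=\lceil\kappa\ln(2\sqrt nM)\rceil .
\end{gather*}
Given an estimate $\zeta$ of $\zeta^*$ and an error bound $\delta>0$, each $u\in\mathcal U$ and $k\in\{1,\dots,n+1\}$ defines a \emph{candidate} $(y,\omega)$ by
\begin{subequations}\label{eq:cand}
\begin{align}
v&=|\zeta|-e+4k\delta u,\\
a&=\min(e,\max(0,v/\delta)),\\
y&=W\big((e-a)y+a\sat(2\zeta)\big)+b,\label{eq:lin}\\
\omega&=\res(y)+M\max\big(0,\,2\delta-\min_i|v_i|\big).\label{eq:omega}
\end{align}
\end{subequations}
The vector $a$ is a continuous guess of the active set, and $\omega$ bounds the error of $y$. The last term of \eqref{eq:omega} penalizes fractional guesses, which will keep the numbers short.

The linear system \eqref{eq:lin} has matrix $I-W\diag(e-a)$ with $\|W\diag(e-a)\|<1$. All its leading principal submatrices are therefore nonsingular, and Gaussian elimination solves it without pivoting.

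\begin{algorithm}
\caption{Exact Box-QP solver with at most $\ell$ paths}\label{alg}
Set $\zeta\leftarrow b$ and $\rho\leftarrow n$.\\
\textbf{for} $r=1,\dots,\ell$ \textbf{do}
\begin{enumerate}
\item set $\delta\leftarrow\rho/M$ and repeat $\zeta\leftarrow F(\zeta)$ $T$ times;
\item compute all candidates $(y,\omega)$ from \eqref{eq:cand};
\item set $\rho\leftarrow\min\omega$ and $\zeta_i\leftarrow\min(y_i+\omega)$ for each $i$, with minima taken over the candidates;
\item if $r=\ell$ or $\rho=0$, \textbf{return} $\sat(\zeta)$.
\end{enumerate}
\textbf{end}
\end{algorithm}

Once the loops are unrolled, the only tests in Algorithm~\ref{alg} are the checks $\rho=0$ in the first $\ell-1$ rounds.

\subsection{Convergence and worst-case analysis}
Let $J(\delta)=\{i:0<|\mu_i|\le\Lambda\delta\}$. Let $\beta(\delta)$ be the $(m+1)$th largest of the numbers $|\mu_i|$, $i\in J(\delta)$, with $\beta(\delta)=0$ if $|J(\delta)|\le m$.

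\begin{lemma}\label{lem:good}
Suppose that a round starts with $0<\rho\le n$ and $\|\zeta-\zeta^*\|_\infty\le2\rho$. Then some candidate has $\omega\le C\beta(\delta)$.
\end{lemma}
\begin{proof}
After Step 1,
\begin{equation}\label{eq:step1}
\|\zeta-\zeta^*\|\le(1-1/\kappa)^T\,2\sqrt n\rho\le\delta .
\end{equation}
Also $4(n+1)\delta<1/2$, because $\delta\le n/M$. For any candidate, $a_i>0$ thus implies $|\zeta_i|>1/2$, and hence
\begin{equation}\label{eq:sign}
a_i>0\ \Longrightarrow\ \sat(2\zeta_i)=\sign\zeta_i^*\in\{-1,1\}.
\end{equation}

Choose $u\in\mathcal U$ with $u_i=\sign\mu_i$ on the $m$ indices of $J(\delta)$ with largest $|\mu_i|$, or on all of $J(\delta)$ if it is smaller. For fixed $i$, the values of $v_i$ for different $k$ are at least $4\delta$ apart, so at most one of them lies in $(-2\delta,2\delta)$. Some $k\le n+1$ therefore gives $|v_i|\ge2\delta$ for all $i$. This candidate has no penalty, and $a_i$ is $1$ if $v_i>0$ and $0$ otherwise.

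By \eqref{eq:step1}, $|v_i-\mu_i-4k\delta u_i|\le\delta$. So $v_i$ has the sign of $\mu_i$ whenever $u_i=\sign\mu_i$ or $|\mu_i|>\Lambda\delta$. Put
\[
d=(e-a)\zeta^*+a\sat(2\zeta)-\sat(\zeta^*).
\]
By \eqref{eq:sign}, $|d_i|=\max(\mu_i,0)$ if $a_i=0$, and $|d_i|=\max(-\mu_i,0)$ if $a_i=1$. Consequently $\|d\|_\infty\le\beta(\delta)$. Subtracting $\zeta^*=F(\zeta^*)$ from \eqref{eq:lin} gives
\[
y-\zeta^*=W\big((e-a)(y-\zeta^*)+d\big),
\]
so $\|y-\zeta^*\|\le\kappa\sqrt n\,\beta(\delta)$. Now apply \eqref{eq:res}.
\end{proof}

\begin{lemma}\label{lem:round}
Under the hypotheses of Lemma~\ref{lem:good}, let $\rho_+,\zeta_+$ be the results of Step 3.
\begin{itemize}
\item[(i)] $\rho_+\le\rho/2$ and $\|\zeta_+-\zeta^*\|_\infty\le2\rho_+$.
\item[(ii)] If $\rho_+>0$, then $|J(\rho_+/M)|\le|J(\delta)|-(m+1)$.
\item[(iii)] Only candidates with $a\in\{0,1\}^n$ attain the minima in Step 3.
\end{itemize}
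\end{lemma}
\begin{proof}
Lemma~\ref{lem:good} gives $\rho_+\le C\beta(\delta)\le C\Lambda\delta=\rho/2$. By \eqref{eq:res}, every candidate satisfies $\zeta_i^*\le y_i+\omega\le\zeta_i^*+2\omega$. Taking minima proves (i).

If $\rho_+>0$, then $\beta(\delta)>0$ and $\Lambda\rho_+/M\le\beta(\delta)/2$. So $J(\rho_+/M)$ is a subset of $J(\delta)$ that omits the $m+1$ indices with largest $|\mu_i|$. This proves (ii).

If $0<a_j<1$ for some $j$, then $0<v_j<\delta$, and the penalty exceeds $M\delta=\rho\ge2\rho_+$. Hence $\omega>\rho_+$ and, by \eqref{eq:res}, $y_i+\omega>\zeta_i^*+2\rho_+$ for all $i$. This proves (iii).
\end{proof}

The hypotheses of Lemma~\ref{lem:good} hold initially, since $\|b-\zeta^*\|=\|Wz^*\|\le\sqrt n$. By Lemma~\ref{lem:round}(i) they hold in every round that is executed.

\begin{lemma}\label{lem:bits}
On a rational input of word length $L$, every number computed by Algorithm~\ref{alg} has bit length at most $L\poly(n,\kappa)$.
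\end{lemma}
\begin{proof}
Let $q$ be $\kappa$ times the product of the input denominators, so that $qW$ and $qb$ are integral. Suppose that $\zeta$ and $\rho$ have a common denominator $Q$, divisible by $q$, at the start of a round. Initially $Q=q$. Then $Q'=QMq^T$ is a common denominator for Step 1.

For a candidate with $a\in\{0,1\}^n$, the vector $a\sat(2\zeta)$ is integral by \eqref{eq:sign}. Multiplying \eqref{eq:lin} by $q$ gives an integral system whose determinant $\Delta$ satisfies $|\Delta|\le(2q)^n$. So $Q'\Delta$ is a common denominator of $y$ and $\omega$. By Lemma~\ref{lem:round}(iii), Step 3 selects from at most $n+1$ such candidates. Thus $\log Q$ increases per round by at most
\[
\log M+T\log q+n(n+1)\log(2q).
\]
The iterates of $\zeta$ have norm at most $\|b\|+O(n^{3/2})$, and $\rho\le n$. Hence $\zeta,\rho,\delta$ always have bit length at most $L\poly(n,\kappa)$.

Every candidate, fractional or not, is computed afresh from these numbers and the input. This takes one Gaussian elimination and a bounded number of matrix and vector operations, which multiply bit lengths by at most $\poly(n)$ \cite{edmonds}.
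\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le\ell\le n$ and $m=\lfloor n/\ell\rfloor$. Algorithm~\ref{alg} is exact on $\mathcal Q(n,\kappa)$, uses no square roots, and has at most $\ell$ paths. It satisfies $\Gamma\le2^m\poly(n,\kappa)$ and
\[
s=O\big(2^mn^5\log n+\ell\kappa n^2\log(n\kappa)\big).
\]
\end{theorem}
\begin{proof}
If all $\ell$ rounds ended with $\rho>0$, Lemma~\ref{lem:round}(ii) would give $\ell(m+1)\le n$, which is false. So the algorithm returns with $\rho=0$, and then $\zeta=\zeta^*$ by Lemma~\ref{lem:round}(i). All divisions are legal because $\delta>0$ in every executed round. A round takes $O(Tn^2+|\mathcal U|n^4)$ flops, and $\ell m\le n$. The bound on $\Gamma$ follows from Lemma~\ref{lem:bits}.
\end{proof}

\subsection{Execution-time certificate}
When only flops are counted, the number of tests and the dependence on $\kappa$ can both be reduced. We use the following consequence of \cite[Thms.~1 and 3]{wu}. For $H\succ0$, $h\ne0$ and $0<\epsilon<1$, a fixed sequence of $O(n^{3.5}\log(n/\epsilon))$ of our instructions returns a feasible point of \eqref{eq:qp} with objective error at most $\epsilon\|h\|_\infty$.

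\begin{theorem}\label{thm:tests}
There is an exact program on $\mathcal Q(n,\kappa)$ with at most $\ell$ paths, at most $\lceil\log\ell\rceil$ tests per run, and
\[
s=O\big(2^mn^5\log n+\ell n^{3.5}\log(n\kappa)\big).
\]
The same numbers of paths and tests are attainable without square roots, with the flop bound of Theorem~\ref{thm:upper}. No bound on $\Gamma$ is claimed for these two programs.
\end{theorem}
\begin{proof}
We first replace the $T$ iterations in Step 1, whose only role is to establish \eqref{eq:step1}. The box
\[
\mathcal B=\{z\in[-1,1]^n:\|z-\sat(\zeta)\|_\infty\le2\rho\}
\]
contains $z^*$ and has half-widths in $(0,2\rho]$. Let $\bar z$ be its center. On $\mathcal B$ we have $\|H(z-\bar z)\|_\infty<\gamma$, where $\gamma=3n\kappa\rho$. Expand the objective about $\bar z$ and clip its linear coefficients $H\bar z+h$ to $[-\gamma,\gamma]$. This preserves the signs of all partial derivatives on $\mathcal B$, so $z^*$ remains the minimizer.

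Rescale $\mathcal B$ to the unit box. Append one decoupled variable with Hessian $1$ and linear coefficient $2\rho\gamma$. The linear term now has maximum norm exactly $2\rho\gamma>0$. Apply \cite{wu} with $\epsilon=1/(12n\kappa M^2)$. Since $H\succeq I$, the resulting point $z$ satisfies $\frac12\|z-z^*\|^2\le2\epsilon\rho\gamma=\frac12\delta^2$. Thus $\zeta\leftarrow Wz+b$ establishes \eqref{eq:step1}.

Next we postpone the tests, in either version of the algorithm. Store each variable as a fraction $f/g$ with $g>0$. Use the usual rules for sums and products, together with
\begin{gather*}
\frac fg\div\frac{f'}{g'}=\frac{ff'g'}{gf'^2},\qquad
\sqrt{\frac fg}=\frac{\sqrt{\max(0,fg)}}{g},\\
\max\Big(\frac fg,\frac{f'}{g'}\Big)=\frac{\max(fg',f'g)}{gg'},
\end{gather*}
and likewise for min. The updates of numerators and denominators are always legal, so all $\ell$ rounds can be run without tests. The fractions are correct through the round $r^*$ at which the original algorithm stops. The product of the numerators of $\rho$ after rounds $1,\dots,r$ vanishes exactly when $r\ge r^*$. Binary search finds $r^*$ with $\lceil\log\ell\rceil$ tests, and $n$ divisions recover $\zeta$ from that round. The flop count grows by a constant factor.
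\end{proof}

\section{The trade-off is tight}
At a degenerate input, exponentially many active sets meet, each with its own gain. We show that a path serving both this input and a neighboring active set must already contain the denominator of that gain when it is run at the degenerate input. A pigeonhole argument then finds one path that serves many neighbors.

\subsection{Hard MPC instances}
Consider the stable scalar plant $\xi_{k+1}=\xi_k/2+z_k$ with $\xi_1=0$, inputs $|z_k|\le1$, input references $r_k$, and cost
\[
\frac12\sum_{k=1}^m(z_k-r_k)^2+\frac{\xi_{m+1}^2}{2\theta},\qquad\theta\in[1,2].
\]
This is \eqref{eq:qp} in dimension $m$, with $h=-r$ and
\[
H(\theta)=I+gg^\top/\theta,\qquad g_i=2^{i-m}.
\]
Since $\|g\|^2<4/3$, we have $I\preceq H(\theta)\preceq3I$. With unrestricted branching these are easy quadratic knapsack problems \cite{brucker}.

Let $\mathcal S$ be the family of the $2^{m-1}$ subsets of $\{1,\dots,m\}$ that contain $1$. For $S\in\mathcal S$, let $g_S$ equal $g$ on $S$ and zero elsewhere. Put
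\[
k_S=\sum_{i\in S}4^{i-1},\qquad w_S=\|g_S\|^2=k_S/4^{m-1}.
\]
The integers $k_S$ are distinct and lie strictly between $0$ and $4^m$.

\begin{lemma}\label{lem:gain}
For $h=-H(\theta)e+tg_S$ and $0\le t\le1$,
\begin{equation}\label{eq:gain}
z_1^*=1+c_S(\theta)\,t,\qquad c_S(\theta)=-\frac{2^{1-m}\theta}{\theta+w_S}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\lambda=\theta/(\theta+w_S)$. The point $z=e-t\lambda g_S$ is feasible, and
\[
H(\theta)z+h=t(1-\lambda)(g_S-g).
\]
This gradient vanishes on $S$ and is nonpositive off $S$, where $z_i=1$. So $z$ is optimal.
\end{proof}

For dimension $n$, take $\ell$ decoupled copies of this problem, and give the remaining $n-\ell m$ variables Hessian $I$ and linear term $0$. A \emph{word} is a sequence $\sigma=(S_1,\dots,S_j)$ in $\mathcal S$ with $0\le j\le\ell$. For $\theta\in(1,2)^\ell$ and $t\in(0,1)^j$, let $x_\sigma(\theta,t)\in\mathcal Q(n,3)$ be the following input. Block $i$ has Hessian $H(\theta_i)$. Its linear term is $-H(\theta_i)e+t_ig_{S_i}$ for $i\le j$, and $-H(\theta_i)e$ for $i>j$.

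\subsection{Denominators at a degenerate input}
\begin{lemma}\label{lem:val}
Let $K\subset\R$ be a field with a discrete valuation $\nu$. Let $V$ be a matrix with $r$ columns and entries in $K$ of nonnegative valuation. Let $O\subset\R^r$ be open, with $0$ in its closure. Suppose that a sequence of instructions is legal at an input $x$ and at $x+Vt$ for all $t\in O$, and that all its variables take values in $K$ at $x$.

If one variable equals $c_0+ct_1$ on $O$, where $c\in K$ and $\nu(c)<0$, then some variable has a nonzero value at $x$ that is not a unit.
\end{lemma}
\begin{proof}
Suppose that every value at $x$ is zero or a unit. All variables are continuous functions of $t\in D=O\cup\{0\}$. Let $\mathcal O$ be the valuation ring of $\nu$, and let $R=\mathcal O[t_1,\dots,t_r]$. Let $\mathcal A$ be the ring of continuous functions $\varphi:D\to\R$ that are integral over $R$ and have $\varphi(0)\in K$.

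We claim that for each variable $y$ there is $\varphi\in\mathcal A$ such that $\varphi(0)$ is a unit and $\varphi y\in\mathcal A$. For inputs and constants take $\varphi=1$. For the induction step, multiply the multipliers of the arguments $y,y'$ to obtain a common one, $\varphi$.
\begin{itemize}
\item For sums, differences and products, use $\varphi^2$.
\item For $y/y'$, use $\varphi y'$. Its value at $0$ is a unit because $y'(0)\ne0$, and $(\varphi y')(y/y')=\varphi y$.
\item The functions $\varphi^2\max(y,y')$ and $\varphi^2\min(y,y')$ are roots of $(Y-\varphi^2y)(Y-\varphi^2y')$.
\item The function $\varphi^2\sqrt y$ is a root of $Y^2-\varphi^4y$.
\end{itemize}
In the last two cases transitivity of integrality applies. This proves the claim.

Apply the claim to the variable $c_0+ct_1$. By continuity $c_0$ is its value at $x$, so $c_0\in\mathcal O$. Hence $\varphi$ and $ct_1\varphi$ both lie in $\mathcal A$, and they are roots of monic polynomials $P_1,P_2\in R[Y]$, respectively. Let
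\[
P(Y)=Y^k+\beta_1Y^{k-1}+\dots+\beta_k
\]
be the monic greatest common divisor of $P_1(Y)$ and $P_2(ct_1Y)$ in $K(t)[Y]$. Then $P$ is a monic factor of $P_1$, and
\[
Y^k+ct_1\beta_1Y^{k-1}+\dots+(ct_1)^k\beta_k
\]
is a monic factor of $P_2$. As $R$ is a unique factorization domain, Gauss's lemma gives $\beta_i\in R$ and $c^it_1^i\beta_i\in R$. Since $\nu(c)<0$, all coefficients of each $\beta_i$ have positive valuation. Therefore $P(\varphi)$ takes a unit value at $t=0$. This includes the case $k=0$.

On the other hand, clearing denominators in B\'ezout's identity gives a nonzero $\Delta\in K[t]$ such that $\Delta\,P(\varphi)=0$ on $O$. The zero set of $\Delta$ is nowhere dense. By continuity $P(\varphi)$ vanishes on $O$ and at $0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:path}
Consider an exact program with at most $\ell$ paths. There are a word $\sigma$ of length $j<\ell$, a path $\pi$, and a nonempty open set $E\subset(1,2)^\ell\times(0,1)^j$ such that, for all $(\theta,t)\in E$:
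\begin{itemize}
\item[(i)] $x_\sigma(\theta,t)$ follows $\pi$;
\item[(ii)] for each $S\in\mathcal S$ there is a word $\sigma'$ beginning with $(\sigma,S)$ for which the interior of
\[
\{t':x_{\sigma'}(\theta,(t,t'))\text{ follows }\pi\}
\]
has $0$ in its closure.
\end{itemize}
\end{lemma}
\begin{proof}
We use three standard facts \cite{basu}. First, sets defined by first-order formulas over a subfield of $\R$ are semialgebraic over that subfield. In particular, the inputs following a given path form a semialgebraic set over $\Q$. Second, a semialgebraic function on $(0,1)$ with finitely many values is constant near $0$. Third, if a semialgebraic set contains a point whose coordinates are algebraically independent over its field of definition, then it contains a neighborhood of that point.

Fix $\theta$ with algebraically independent coordinates. For a word $\sigma$ of length $j$, let $\pi_\sigma(t)$ be the path followed by $x_\sigma(\theta,t)$. By the first two facts, the iterated limit
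\[
\chi(\sigma)=\lim_{t_1\downarrow0}\cdots\lim_{t_j\downarrow0}\pi_\sigma(t)
\]
exists.

Some word $\sigma$ of length $j<\ell$ has the following property: for every $S$, there is a word $\sigma'$ beginning with $(\sigma,S)$ such that $\chi(\sigma')=\chi(\sigma)$. Otherwise, start with the empty word and repeatedly append a letter after which the current value of $\chi$ never recurs. This produces $\ell+1$ distinct paths, which is impossible. Fix such a $\sigma$, put $\pi=\chi(\sigma)$, and fix one $\sigma'$ for each $S$.

Choose $t_1,\dots,t_j$ successively. Take each one transcendental over the earlier parameters, and so small that its limit has been reached for $\sigma$ and for all chosen $\sigma'$. Then (i) holds at $(\theta,t)$. Continuing the choice for a given $\sigma'$ yields arbitrarily small $t'$ that lead to $\pi$ and have coordinates algebraically independent over $\Q(\theta,t)$. By the third fact these are interior points, so (ii) holds at $(\theta,t)$.

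Finally, (i) and (ii) define a semialgebraic set over $\Q$. By the third fact it contains a neighborhood $E$ of $(\theta,t)$.
\end{proof}

\begin{lemma}\label{lem:charge}
Let $(\theta,t)\in E$, and let $K\subset\R$ be a field containing $\theta_{j+1}$ and the values of the run on $x_\sigma(\theta,t)$. Let $\nu$ be a discrete valuation on $K$ with $\nu(2)=0$ and $\nu(c_S(\theta_{j+1}))<0$ for some $S\in\mathcal S$. Then some nonzero value of this run is not a unit.
\end{lemma}
\begin{proof}
Take $\sigma'$ and the open set from Lemma~\ref{lem:path}(ii). We have $x_{\sigma'}(\theta,(t,t'))=x_\sigma(\theta,t)+Vt'$, where the entries of $V$ are zero or powers of two. By Lemma~\ref{lem:gain}, the output of $\pi$ for the first coordinate of block $j+1$ equals $1+c_S(\theta_{j+1})t_1'$ on the open set. Apply Lemma~\ref{lem:val} to the instructions along $\pi$.
\end{proof}

\subsection{Lower bounds on the bit cost}
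\begin{lemma}\label{lem:height}
Let $x$ be a rational input, and let $K$ be the number field generated by the values of its run. Let $\mathcal P$ be a finite set of odd primes. Suppose that, for every valuation of $K$ above a prime in $\mathcal P$, some nonzero value is not a unit. Then
\[
B(x)\ge\tfrac12\sum_{p\in\mathcal P}\log p .
\]
\end{lemma}
\begin{proof}
Normalize each valuation $\nu$ above $p$ by $\nu(p)=1$. For $p\in\mathcal P$, let $\alpha$ be the first nonzero value that is not a unit for $\nu$. The field $K'$ generated by the earlier values arises from $\Q$ by adjoining square roots of units. Since $p$ is odd, these extensions are unramified at $\nu$, so $\nu$ is integer-valued on $K'\setminus\{0\}$. The root of a unit is a unit, so $\alpha$ was not produced by a square root. Thus $\alpha\in K'$ and $|\nu(\alpha)|\ge1$.

For any nonzero $\alpha\in K$, the definition of the height gives
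\begin{align*}
2\hgt(\alpha)&=\hgt(\alpha)+\hgt(1/\alpha)\\
&\ge\sum_{p\in\mathcal P}\sum_{\nu\mid p}\frac{[K_\nu:\Q_p]}{[K:\Q]}\,|\nu(\alpha)|\log p .
\end{align*}
For each $p$ the weights in the inner sum add up to one. Sum this inequality over the nonzero values of the run.
\end{proof}

\begin{lemma}\label{lem:primes}
Let $X\ge4^m$ be a power of two. Among any $A\ge4^m$ consecutive integers in $[X,2X]$ there is an integer $d$ with the following property. The set $\mathcal P$ of odd primes that divide the reduced denominator of some $c_S(d/X)$, $S\in\mathcal S$, satisfies
\[
\sum_{p\in\mathcal P}\log p\ge2^{m-2}(\log A-2m-6).
\]
\end{lemma}
\begin{proof}
We have $c_S(d/X)=-2^{1-m}d/(d+Xw_S)$, and the integer $Xw_S$ is $k_S$ times a fixed power of two. Let $4^m<p\le A$. The residues $-Xw_S$ modulo $p$ are nonzero and distinct. If $d$ lies in one of these $2^{m-1}$ classes, then $p\in\mathcal P$. For uniformly random $d$ this has probability at least $2^{m-1}\lfloor A/p\rfloor/A\ge2^{m-2}/p$.

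Mertens' estimate $|\sum_{p\le y}(\ln p)/p-\ln y|\le2$ gives
\[
\sum_{4^m<p\le A}\frac{\log p}{p}\ge\log A-2m-6 .
\]
So the claimed bound holds on average over $d$.
\end{proof}

For such $d$ and $X$, the entries of $H(d/X)$ and $H(d/X)e$ are fractions with denominator $d$ and numerator at most $4X$. Their bit length is therefore at most $\log X+3$.

\begin{theorem}\label{thm:lower}
Let $1\le\ell\le n$. Every program that is exact on $\mathcal Q(n,3)$ and has at most $\ell$ paths satisfies
\[
\Gamma\ge2^{\lfloor n/\ell\rfloor-3}.
\]
Consequently, for fixed $\kappa\ge3$, the least bit cost of an exact program on $\mathcal Q(n,\kappa)$ with at most $\ell$ paths is $2^{n/\ell}$ up to a factor polynomial in $n$. It is polynomial if and only if $\ell=\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
Take a box inside the set $E$ of Lemma~\ref{lem:path}. Fix rational values for all its coordinates except $\theta_{j+1}$, which ranges over an interval of length $\eta>0$. For a large power of two $X$, this interval contains $d/X$ for $A\ge\eta X-1$ consecutive integers $d$. Choose $d$ by Lemma~\ref{lem:primes}, and let $x=x_\sigma(\theta,t)$ be the resulting input.

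By Lemma~\ref{lem:charge}, the set $\mathcal P$ satisfies the hypothesis of Lemma~\ref{lem:height}. Hence
\[
B(x)\ge2^{m-3}(\log A-2m-6).
\]
The other blocks do not depend on $X$, so $L(x)\le\log X+3$ for large $X$. Letting $X\to\infty$ gives $\Gamma\ge2^{m-3}$. The remaining statements follow from Theorem~\ref{thm:upper}.
\end{proof}

The inputs in this proof may be very long. For $\ell\ge2$ the theorem thus bounds the ratio $B/L$, and does not by itself exclude a bound on $B$ that is a higher-degree polynomial in $L$. For direct programs a short input suffices, and polynomial time in the ordinary bit model is excluded.

\begin{theorem}\label{thm:direct}
For every $n$ there is a rational $H$ with $I\preceq H\preceq3I$ such that $x=(H,-He)$ has $L(x)\le2n+13$ and the following holds. Every direct program that returns $z_1^*$ for this $H$ and all $h$ in a neighborhood of $-He$ has
\[
B(x)\ge2^{n-1}.
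\]
\end{theorem}
\begin{proof}
Take $m=n$ and $X=A=2^{2n+10}$. Choose $d\in[X,2X)$ by Lemma~\ref{lem:primes}, and put $H=H(d/X)$. Then $\sum_{p\in\mathcal P}\log p\ge2^n$. For each $S$, Lemmas~\ref{lem:gain} and~\ref{lem:val} apply along $h=-He+tg_S$, with $O$ a short interval $(0,\eta)$. They verify the hypothesis of Lemma~\ref{lem:height}, which gives the bound.
\end{proof}

\subsection{Lower bounds on the flop count}
For $f\in\mathbb Z[Y]$, let $\tau(f)$ be the least number of additions, subtractions and multiplications that produce $f$ from $1$ and $Y$. The \emph{$\tau$-conjecture} of Shub and Smale \cite{shub} asserts that a nonzero $f$ has at most $(1+\tau(f))^c$ distinct integer roots, for an absolute constant $c$. Lipton \cite{lipton} relates short programs for polynomials with many roots to integer factoring. The next theorem is unconditional.

\begin{theorem}\label{thm:tau}
Suppose that an exact program on $\mathcal Q(n,3)$ has at most $\ell\le n$ paths and flop count $s$, and uses no square roots and only the constants $0,1$. Then some nonzero $f\in\mathbb Z[Y]$ has at least $2^{\lfloor n/\ell\rfloor-1}$ distinct integer roots and $\tau(f)=O(\ell(s+n))$.
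\end{theorem}
\begin{proof}
Choose $(\theta,t)\in E$ with algebraically independent coordinates. Then $K=\Q(\theta,t)$ is a rational function field, and it contains all values of the run on $x_\sigma(\theta,t)$. Use $Y=4^{m-1}\theta_{j+1}$ as an indeterminate in place of $\theta_{j+1}$. Let $\nu_S$ be the order of vanishing along $Y+k_S=0$. By \eqref{eq:gain}, $\nu_S(c_S(\theta_{j+1}))=-1$. Lemma~\ref{lem:charge} shows that, for every $S$, some nonzero value has a zero or a pole along $Y+k_S=0$.

In this run each min or max returns one of its arguments. Keeping unreduced numerators and denominators, we therefore obtain all values from $1$ and the indeterminates by $O(s+n)$ ring operations. Let $G$ be the product of all denominators and all nonzero numerators. It is a nonzero integer polynomial, divisible by every $Y+k_S$, and computed by $s'=O(s+n)$ ring operations.

The degree of $G$ is less than $N=2^{s'+1}$. Substitute $Y^N,Y^{N^2},\dots$ for the fewer than $2\ell$ other indeterminates, at a cost of $s'+1$ squarings each. Distinct monomials remain distinct, so the resulting $f$ is nonzero. It vanishes at all $2^{m-1}$ integers $-k_S$.
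\end{proof}

\begin{corollary}\label{cor:flops}
Assume the $\tau$-conjecture and fix $\kappa\ge3$. Consider exact programs on $\mathcal Q(n,\kappa)$ with no square roots and only the constants $0,1$. A polynomial flop count is attainable with at most $\ell$ paths if and only if $\ell=\Omega(n/\log n)$. It requires $\log n-\log\log n-O(1)$ tests in some run, and $\log n-\log\log n+O(1)$ tests per run suffice.
\end{corollary}
\begin{proof}
If $s$ is polynomial and $\ell\le n$, Theorem~\ref{thm:tau} and the conjecture give $n/\ell=O(\log n)$. A program with at most $k$ tests per run has at most $2^k$ paths. This proves both lower bounds. For sufficiency use Theorems~\ref{thm:upper} and~\ref{thm:tests}, the latter with $\ell=\lceil n/\log n\rceil$. Their constants can be built from $1$ with $O(\log n)$ operations each.
\end{proof}

\section{Numerical example}
The mechanism can be checked by hand. For horizon $m=3$ and $\theta=1$ we have $g=(1/4,1/2,1)^\top$. At $h=-He$ the minimizer is simply $e$, while the four neighboring gains \eqref{eq:gain} are
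\[
\begin{array}{c|cccc}
S&\{1\}&\{1,2\}&\{1,3\}&\{1,2,3\}\\\hline
c_S&-4/17&-4/21&-4/33&-4/37
\end{array}
\]
By Lemma~\ref{lem:val}, an exact direct program without square roots must meet each of the primes $3,7,11,17,37$ in a numerator or denominator during its run on this single input.

The number of gains doubles with each additional step of the horizon. For $n=40$, the largest dimension tested in \cite{wu}, Theorem~\ref{thm:direct} gives an input with entries of at most $93$ bits. On it, every exact direct program writes at least $2^{39}$ bits, that is, $64$~GiB.

\section{Conclusion}
For Box-QPs with Hessian spectrum in a fixed interval $[1,\kappa]$, $\kappa\ge3$, exact solution with $\ell$ execution paths has bit cost $2^{n/\ell}$ up to polynomial factors. In this cost measure, input-constrained MPC has no full counterpart of Cholesky factorization. An efficient algorithm must either give up exactness, as \cite{wu} does, or have $\Omega(n/\log n)$ execution paths, and that many paths suffice.

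Two questions are not settled here. The lower bound on flops alone depends on the $\tau$-conjecture and excludes square roots. The upper bounds depend on $\kappa$, polynomially for the bit cost and logarithmically for flops, and we have not determined the trade-off uniformly in $\kappa$.

\begin{thebibliography}{99}
\bibitem{wu} L. Wu and R. D. Braatz, ``A direct optimization algorithm for input-constrained MPC,'' arXiv:2306.15079, 2023.
\bibitem{wu3} L. Wu and R. D. Braatz, ``A quadratic programming algorithm with $O(n^3)$ time complexity,'' arXiv:2507.04515, 2025.
\bibitem{bemporad} A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, 2002.
\bibitem{cimini} G. Cimini and A. Bemporad, ``Exact complexity certification of active-set methods for quadratic programming,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
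\bibitem{kozlov} M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, ``The polynomial solvability of convex quadratic programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 20, 1980.
\bibitem{tardos} \'E. Tardos, ``A strongly polynomial algorithm to solve combinatorial linear programs,'' \emph{Oper. Res.}, vol. 34, 1986.
\bibitem{vavasis} S. A. Vavasis and Y. Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol. 74, 1996.
\bibitem{cui} B. Cui, H. Li, and X. Miao, ``Extending Tardos's theorem to separable convex quadratic programming,'' arXiv:2610.07465, 2026.
\bibitem{smale} S. Smale, ``On the topology of algorithms, I,'' \emph{J. Complexity}, vol. 3, 1987.
\bibitem{hertling} P. Hertling, ``Topological complexity with continuous operations,'' \emph{J. Complexity}, vol. 12, 1996.
\bibitem{grigoriev} D. Grigoriev, ``Topological complexity of the range searching,'' \emph{J. Complexity}, vol. 16, 2000.
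\bibitem{koiran} P. Koiran, ``A weak version of the Blum, Shub, and Smale model,'' \emph{J. Comput. Syst. Sci.}, vol. 54, 1997.
\bibitem{sering} C. Hertrich and L. Sering, ``ReLU neural networks of polynomial size for exact maximum flow computation,'' arXiv:2102.06635, 2021.
\bibitem{loho} C. Hertrich and G. Loho, ``Neural networks and (virtual) extended formulations,'' arXiv:2411.03006, 2024.
\bibitem{vef} ``Virtual extended formulations from efficient optimization,'' arXiv:2612.21167, 2026.
\bibitem{averkov} G. Averkov, C. Hojny, and M. Merkert, ``On the expressiveness of rational ReLU neural networks with bounded depth,'' in \emph{Proc. ICLR}, 2025.
\bibitem{madsen} K. Madsen, H. B. Nielsen, and M. \c{C}. P{\i}nar, ``A finite continuation algorithm for bound constrained quadratic programming,'' \emph{SIAM J. Optim.}, vol. 9, 1998.
\bibitem{kleitman} D. J. Kleitman and J. Spencer, ``Families of $k$-independent sets,'' \emph{Discrete Math.}, vol. 6, 1973.
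\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.
\bibitem{bombieri} E. Bombieri and W. Gubler, \emph{Heights in Diophantine Geometry}. Cambridge Univ. Press, 2006, ch. 1.
\bibitem{edmonds} J. Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol. 71B, 1967.
\bibitem{brucker} P. Brucker, ``An $O(n)$ algorithm for quadratic knapsack problems,'' \emph{Oper. Res. Lett.}, vol. 3, 1984.
\bibitem{basu} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006, ch. 2.
\bibitem{shub} M. Shub and S. Smale, ``On the intractability of Hilbert's Nullstellensatz and an algebraic version of `NP$\ne$P?','' \emph{Duke Math. J.}, vol. 81, 1995.
\bibitem{lipton} R. J. Lipton, ``Straight-line complexity and integer factorization,'' in \emph{Algorithmic Number Theory (ANTS-I)}, 1994.
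\end{thebibliography}
\end{document}
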